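# A Sharp Growth Condition for Sample-Path Optimality of Geometrically Ergodic Markov Control Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Markov control processes on Borel spaces that satisfy the usual continuity, compactness, drift and irreducibility hypotheses, have one-step cost $C=O(W)$, and are $W$-geometrically ergodic with rate $\gamma$, uniformly over the stationary policies. Sample path average cost (SPAC) optimality is known in this setting when $C^2=O(W)$. We prove: (i) for the lim sup criterion, this square condition can be deleted; (ii) for the lim inf criterion, the condition $C=O(W/\log^p(e+W))$, $p\ge0$, suffices in all models with at most $d$ actions per state *if and only if* $p>1-\log(1/\gamma)/\log d$, and the same exponent governs the almost sure error rate; and (iii) if $C^2=O(W)$, the minimal limiting average variance determines the least upper iterated-logarithm constant over all policies.

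**Key words.** Markov control processes, sample-path average cost, geometric ergodicity, unbounded costs, average variance, counterexample.

**AMS subject classification.** 93E20, 90C40, 60F15.

## 1 Introduction

Sample-path optimality of Markov control processes (MCPs) goes back to Mandl [14], who treated finite models with a martingale decomposition that we also use. Countable models are studied in [3], and Borel models with bounded costs in [1]. For nonnegative, strictly unbounded costs see [13, 16, 17].

Hernández-Lerma, Vega-Amaya and Carrasco [10, 11] allow costs that are unbounded in both directions. They assume uniform $W$-geometric ergodicity, under which $C=O(W)$ is enough for the expected average cost (EAC) criterion. For their SPAC and variance theorems they strengthen this to $C^2=O(W)$.

The closest later work is by Cavazos-Cadena, Montes-de-Oca and Sladký, on countable models under a different stability hypothesis, the Lyapunov function condition. They show that this hypothesis alone does not give strong (lim inf) sample-path optimality [4], and that an additional second-moment condition does [5]. Outside control theory, Elton [7] found an $L\log L$ condition in the strong law for identically distributed martingale differences. Zhang [18] characterized the strong law under sublinear expectations by Choquet integrability.

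Here we determine, on the scale of powers of the logarithm, how far the square condition of [10] can be weakened. For ordinary (lim sup) SPAC optimality it is not needed. For strong optimality the answer depends on the ergodicity rate $\gamma$ and on the *number of actions* $d$, through

$$\kappa:=1-\frac{\log(1/\gamma)}{\log d}.$$

The bound $C=O(W/\log^p(e+W))$, $p\geq 0$, is sufficient if $p>\kappa$, and we give a counterexample whenever $p\le\kappa$. In particular, $C=O(W)$ suffices for the whole class exactly when $d\gamma<1$. To our knowledge, neither a matching pair of conditions nor a dependence on the number of actions has appeared before.

The source of the exponent is as follows. A controller can beat the optimal average infinitely often by pursuing a different rare reward on each time scale $2^k$. With $d$ actions it takes about $\log_d k$ steps to select the $k$th reward, and the chain remembers these steps with probability about $\gamma^{\log_dk}=k^{\kappa-1}$. Our main estimate, Lemma 5.1, shows that no Borel model allows a better exponent.

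We also give the minimal variance of [10] a sample-path meaning that is valid against all policies.

## 2 Average cost criteria

Let $(\mathbf X,\mathbf A,\{A(x)\},Q,C)$ be a Markov control model with Borel state and action spaces and a Borel set $\mathbf K$ of admissible state-action pairs. Let $\Pi$ be the class of randomized history-dependent policies, and $\mathbf F$ the class of deterministic stationary ones. We write

$$Qu(x,a):=\int u(y)Q(dy|x,a),\qquad c_f(x):=c(x,f(x)),\qquad Q_f(\cdot|x):=Q(\cdot|x,f(x)).$$

The $n$-stage sample path cost, the SPAC and the EAC are

$$J_n^0:=\sum_{t<n}C(x_t,a_t),\qquad J^0:=\limsup_n \frac{J_n^0}{n},\qquad J(\pi,x):=\limsup_n\frac{E_x^\pi J_n^0}{n}.$$

**Definition 2.1.** A policy $\pi^*$ is *EAC-optimal* if it minimizes $J(\cdot,x)$ for every $x$. It is *SPAC-optimal* if, for some constant $\hat\rho$ and all $x$ and $\pi$, we have $J^0=\hat\rho$ $P_x^{\pi^*}$-a.s. and $J^0\ge\hat\rho$ $P_x^\pi$-a.s. It is *strongly* SPAC-optimal if the last inequality also holds with $\liminf_n J_n^0/n$ in place of $J^0$.

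**Definition 2.2.** A *canonical triplet* for a cost $c$ consists of a constant $\rho_c$, a measurable function $h_c$ and a policy $f_c\in\mathbf F$ such that

$$\Delta_c(x,a):=c(x,a)+Qh_c(x,a)-\rho_c-h_c(x)$$

is nonnegative on $\mathbf K$ and vanishes when $a=f_c(x)$.

Put $N_n(g):=\sum_{t=1}^n[g(x_t)-Qg(x_{t-1},a_{t-1})]$. When integrable, this is a martingale under every policy. A canonical triplet gives Mandl's decomposition

$$\sum_{t<n}c(x_t,a_t)=n\rho_c+\sum_{t<n}\Delta_c(x_t,a_t)+h_c(x_0)-h_c(x_n)+N_n(h_c).\tag{1}$$

For $c=C$ we write $\rho_*,h_*,\Delta$, and we define the *fluctuation*

$$R_n:=J_n^0-n\rho_*-\sum_{t<n}\Delta(x_t,a_t)=h_*(x_0)-h_*(x_n)+N_n(h_*).\tag{2}$$

Thus $J_n^0\ge n\rho_*+R_n$.

## 3 Main results

Our two standing hypotheses restate Assumptions 3.1, 3.2 and 3.4 of [10].

**Assumption 3.1.** There is a measurable function $W\ge1$ such that, for all $x$:

(a) $A(x)$ is compact;

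(b) $Qu(x,\cdot)$ is continuous when $u=W$ and when $u$ is bounded and measurable;

(c) $C$ is *regular*, that is, measurable, lower semicontinuous in $a$, and bounded in absolute value by a constant multiple of $W$.

Let $B_W$ be the space of measurable functions with $\|u\|_W:=\sup|u|/W<\infty$. For a signed measure $\nu$, let $\|\nu\|_W:=|\nu|(W)$.

**Assumption 3.2.** There are a nontrivial $\sigma$-finite measure $\varphi$ and constants $M<\infty$ and $0<\gamma<1$ such that, for all $f\in\mathbf F$:

(a) $Q_f$ is $\varphi$-irreducible and aperiodic, and $Q_fW\le B_fW+b_f\mathbf 1_{K_f}$ for some $B_f<1$, $b_f<\infty$ and petite set $K_f$;

(b) the invariant probability measure $\mu_f$ satisfies

$$\|Q_f^n(\cdot|x)-\mu_f\|_W\le M\gamma^nW(x)\qquad\forall x\in\mathbf X,\ n\ge0.\tag{3}$$

**Remark 3.3.** We use the following known consequences.

(a) [8, Lemmas 8.3.7, 8.3.8] $Qu(x,\cdot)$ is continuous for every $u\in B_W$. A measurable function on $\mathbf K$ that is lower semicontinuous in $a$ has a measurable minimum over $A(x)$, attained by some $f\in\mathbf F$.

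(b) [15, Theorems 16.0.1, 17.0.1] Each $Q_f$ is positive Harris recurrent, $\mu_f(W)<\infty$, and $J_n^0/n\to\mu_f(C_f)$ $P_x^f$-a.s. for every $x$.

(c) [9, Theorem 3.5] Every regular cost $c$ has a canonical triplet with $h_c\in B_W$. Moreover, $\rho_c=\min_f\mu_f(c_f)$ is its optimal EAC.

Our first result removes the square condition from [10, Theorem 3.7(b)].

**Theorem 3.4.** *Under Assumptions 3.1 and 3.2, $E_x^\pi|R_n|=o(n)$ and $J^0\ge\rho_*$ $P_x^\pi$-a.s., for all $\pi$ and $x$. A stationary policy is SPAC-optimal if and only if it is EAC-optimal, and such a policy exists.*

These policies are strongly SPAC-optimal precisely when

$$\liminf_n J_n^0/n\ge\rho_*\quad P_x^\pi\text{-a.s.}\qquad\forall\pi\in\Pi,\ x\in\mathbf X.\tag{4}$$

For $d\in\{2,3,\dots,\infty\}$, let $\mathcal M(d,\gamma)$ be the class of models that satisfy Assumptions 3.1 and 3.2 with the given $\gamma$ and have at most $d$ actions in each state. The value $d=\infty$ means arbitrary compact action sets. Set

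$$\kappa:=1-\frac{\log(1/\gamma)}{\log d}\qquad(\kappa:=1\text{ if }d=\infty).$$

Let $\ell(w):=\log(e+w)$. For $1\le r\le2$ and $p\ge0$, consider the growth condition

$$G(r,p):\qquad |C(x,a)|^r\le \text{const}\cdot\frac{W(x)}{\ell(W(x))^p}\quad\text{on }\mathbf K.$$

Condition $G(1,0)$ is part of Assumption 3.1, and $G(2,0)$ is the square condition [10, Assumption 3.6]. For $q\ge0$ put

$$b_n:=\begin{cases}n^{1/r}\ell(n)^q,&(r,q)\ne(2,0),\\ (n\log\log n)^{1/2},&(r,q)=(2,0).\end{cases}$$

The next two theorems are our main result.

**Theorem 3.5.** *Let $1\le r\le2$ and $p,q\ge0$ satisfy $p+rq>\kappa$. In every model in $\mathcal M(d,\gamma)$ that satisfies $G(r,p)$,*

$$R_n=O(b_n)\quad P_x^\pi\text{-a.s.}\qquad\forall\pi\in\Pi,\ x\in\mathbf X.$$

*If $(r,q)\neq(2,0)$, then $O$ can be replaced by $o$.*

**Theorem 3.6.** *Let $1\le r\le2$ and $p,q\ge0$ satisfy $p+rq\le\kappa$. There is a countable-state model in $\mathcal M(d,\gamma)$ that satisfies $G(r,p)$ and has the following properties:*

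(a) *$\rho_*=0$, $\Delta\equiv0$, and all policies have the same expected $n$-stage cost for every $n$;*

(b) *under some deterministic Markov policy, for every initial state,*

$$\liminf_n J_n^0/b_n=-\infty\quad\text{and}\quad\limsup_n J_n^0/b_n=+\infty\quad\text{a.s.}$$

**Corollary 3.7.** (a) *Let $p\ge0$. Inequality (4) holds in every model in $\mathcal M(d,\gamma)$ satisfying $G(1,p)$ if and only if $p>\kappa$. In that case it is enough that the negative part $C^-$ satisfy $G(1,p)$. In particular, (4) holds throughout $\mathcal M(d,\gamma)$ if and only if $d\gamma<1$.*

(b) *Let $q>0$. The almost sure bound*

$$J_n^0\ge n\rho_*-o\big(\sqrt n\,(\log n)^q\big)$$

*holds for all policies and initial states, in every model in $\mathcal M(d,\gamma)$ satisfying $G(2,0)$, if and only if $q>\kappa/2$. The same statement with error $O(\sqrt{n\log\log n})$ holds if and only if $d\gamma<1$.*

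For the last result, let $\Phi:=Q(h_*^2)-(Qh_*)^2$.

**Remark 3.8.** ([10, Theorem 3.8], [11].) Under Assumptions 3.1, 3.2 and $G(2,0)$, there are $\sigma_*\ge0$ and $V^*\in B_W$ with

$$\sigma_*^2+V^*(x)=\min_{a:\,\Delta(x,a)=0}\,[\Phi(x,a)+QV^*(x,a)].\tag{5}$$

A policy $f_*\in\mathbf F$ attains this minimum. Its limiting average variance, $\limsup_n n^{-1}\mathrm{Var}(J_n^0)$, equals $\sigma_*^2=\mu_{f_*}(\Phi_{f_*})$ and is the least among stationary EAC-optimal policies.

**Theorem 3.9.** *Under Assumptions 3.1, 3.2 and $G(2,0)$,*

$$\limsup_n\frac{J_n^0-n\rho_*}{\sqrt{2n\log\log n}}\ge\sigma_*\quad P_x^\pi\text{-a.s.}\qquad\forall\pi\in\Pi,\ x\in\mathbf X,$$

*with equality for $\pi=f_*$.*

## 4 Preliminaries and proof of Theorem 3.4

Assumptions 3.1 and 3.2 are in force. The symbol $\lesssim$ means inequality up to a constant that does not depend on the policy, the state or the running indices. Put $\bar\mu(u):=\sup_f\mu_f(u)$.

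Let $c$ be regular and $f=f_c$. Iterate the identity $h_c=c_f-\rho_c+Q_fh_c$ and use (3). After subtracting a constant from $h_c$, we obtain

$$h_c=\sum_{n\ge0}(Q_f^nc_f-\rho_c),\qquad \|h_c\|_W\le \frac{M\|c_f\|_W}{1-\gamma}.\tag{6}$$

We always use this normalization.

**Lemma 4.1.** (a) *There are $\beta<1$ and $b_0<\infty$ with $QW\le\beta W+b_0$ on $\mathbf K$. Hence $E_x^\pi W(x_n)\lesssim W(x)$ and $\bar\mu(W)<\infty$.*

(b) *There is $K_0<\infty$ such that, for all nonnegative $u\in B_W$ and all $\pi,x,n$,*

$$E_x^\pi\sum_{t<n}u(x_t)\le n\bar\mu(u)+K_0\|u\|_WW(x).$$

(c) *If $u_j\in B_W$ and $u_j\downarrow0$ pointwise, then $\bar\mu(u_j)\to0$.*

*Proof.* (a) Apply Assumption 3.2(a) to a policy that maximizes $QW(x,\cdot)$ at every $x$.

(b) Take expectations in (1) with $c=-u$, for which $\rho_c=-\bar\mu(u)$. Then use (6) and (a).

(c) The operator $Hu(x):=\max_aQu(x,a)$ maps $B_W$ into itself. Dominated convergence and Dini's theorem give $Hu_j\downarrow0$. By induction, $H^nu_j\downarrow0$ for each $n$. By (3),

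$$\bar\mu(u_j)\le H^nu_j(x)+M\gamma^n\|u_1\|_WW(x).$$

Let $j\to\infty$, and then $n\to\infty$. ∎

**Proof of Theorem 3.4.** Split $h_*$ according to whether $W\le L$ or $W>L$. The first part contributes a martingale with increments of order $L$. Lemma 4.1(b) applies to the second part. Thus, with a constant independent of $L\ge1$,

$$E_x^\pi|R_n|\lesssim L\sqrt n+n\,\bar\mu(W\mathbf 1_{\{W>L\}})+W(x).$$

By Lemma 4.1(c), $R_n/n\to0$ in $L^1$, and hence a.s. along a subsequence. Since $J_n^0\ge n\rho_*+R_n$, we get $J^0\ge\rho_*$ a.s.

Under $f\in\mathbf F$ we have $J^0=\mu_f(C_f)=J(f,x)$ a.s., and a canonical policy attains $\rho_*$. So each type of optimality of $f$ is equivalent to $\mu_f(C_f)=\rho_*$. ∎

Now fix $r\in[1,2]$ and $p\ge0$, and set

$$v(w):=\big(w/\ell(w)^p\big)^{1/r},\qquad U:=v(W)\le W.$$

Condition $G(r,p)$ says that $|C|\lesssim U$. For $0<z\le1$ we have $\ell(w)\le\ell(zw)(1+\log(1/z))$. Therefore, for each fixed $\varepsilon>0$ and all $w>0$,

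$$v(zw)\lesssim z^{1/r-\varepsilon}v(w)\quad(z\le1),\qquad v(zw)\le z^{1/r}v(w)\quad(z\ge1).\tag{7}$$

**Lemma 4.2.** *We have $QU\lesssim U$. If $c$ is regular and $|c|\lesssim U$, then $|h_c|\lesssim U$.*

*Proof.* By (7), $v(w)\lesssim v(L)(1+w/L)$ for all $w,L>0$. So a measure $\tau$ with $\tau(\mathbf X)\le2$ and $\tau(W)\lesssim L$ satisfies $\tau(U)\lesssim v(L)$.

For the first claim take $\tau=Q(\cdot|x,a)$ and $L=W(x)$. For the second take $\tau=|Q_f^n(\cdot|x)-\mu_f|$ and $L=\gamma^nW(x)$. The $n$th term in (6) then has absolute value $\lesssim v(\gamma^nW(x))\lesssim\gamma^{n/4}U(x)$. ∎

## 5 Proof of Theorem 3.5

In the following sum a different policy may be used for each set. This is the only step where the number of actions enters.

**Lemma 5.1.** *Consider a model in $\mathcal M(d,\gamma)$, and let $s\ge0$ and $s>\kappa$. For any disjoint Borel sets $E_1,E_2,\dots$,*

$$\sum_{k\ge1}k^{-s}\,\bar\mu(W\mathbf 1_{E_k})<\infty.$$

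*Proof.* If $d=\infty$, then $s>1$ and the claim follows from $\bar\mu(W)<\infty$. Let $d<\infty$. Since $\kappa<1$, we may assume $s<1$.

The condition $s>\kappa$ is equivalent to $d^{1-s}\gamma<1$. Fix a state $\bar x$, and choose $m$ so large that

$$D:=d^m\quad\text{and}\quad\lambda:=M(1+W(\bar x))\gamma^m\quad\text{satisfy}\quad D^{1-s}\lambda<1.\tag{8}$$

In particular $\lambda<1$.

*Step 1: a kernel that dominates every $Q_f^m$.* By the Lusin–Novikov theorem there are $g_1,\dots,g_d\in\mathbf F$ with $A(x)=\{g_1(x),\dots,g_d(x)\}$ for all $x$. For $\mathbf i=(i_0,\dots,i_{m-1})\in\{1,\dots,d\}^m$, let $P_x^{\mathbf i}$ be the law of $(x_0,\dots,x_m)$ when $x_0=x$ and $a_t=g_{i_t}(x_t)$. Let $\Gamma^{\mathbf i}$ be the event that $x_t\ne x_{t'}$ whenever $t,t'<m$ and $i_t\ne i_{t'}$. Define

$$S(B|x):=\sum_{\mathbf i}P_x^{\mathbf i}(\Gamma^{\mathbf i},\ x_m\in B).$$

By Lemma 4.1(a), $SW$ is finite. Each $f\in\mathbf F$ has the form $f(x)=g_{\iota(x)}(x)$ with $\iota$ measurable, so

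$$Q_f^m(B|x)=\sum_{\mathbf i}P_x^{\mathbf i}\big(\iota(x_t)=i_t\ \forall t<m,\ x_m\in B\big)\le S(B|x).\tag{9}$$

Put $\eta:=S(\cdot|\bar x)$. Since $\eta\ge Q_f^m(\cdot|\bar x)$, (3) gives

$$\|(Q_f^m(\cdot|x)-\eta)^+\|_W\le\|Q_f^m(\cdot|x)-Q_f^m(\cdot|\bar x)\|_W\le\lambda W(x).\tag{10}$$

*Step 2: the size of this kernel.* Take a refining sequence of finite Borel partitions $\mathcal P_l$ that separates the points of $\mathbf X$. Define $\Gamma_l^{\mathbf i}$ and $S_l$ as above, replacing "$x_t\ne x_{t'}$" by "$x_t$ and $x_{t'}$ lie in different cells of $\mathcal P_l$". Then $\Gamma_l^{\mathbf i}\uparrow\Gamma^{\mathbf i}$, so $S_l(\cdot|x)\to S(\cdot|x)$ in $W$-norm.

Choose a stationary policy $\xi$ at random by giving each cell of $\mathcal P_l$ an independent uniform index in $\{1,\dots,d\}$. Along a path in $\Gamma_l^{\mathbf i}$, the requirements $\iota(x_t)=i_t$ are consistent and involve at most $m$ cells. They therefore hold with probability at least $1/D$. Averaging the equality in (9) yields

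$$S_l(\cdot|x)\le D\;\mathbb E\,Q_\xi^m(\cdot|x).$$

This is a finite average, and $\nu\mapsto\|(\nu-\eta)^+\|_W$ is convex and monotone. Put $\zeta:=D\eta$. By (10), $\|(S_l(\cdot|x)-\zeta)^+\|_W\le D\lambda W(x)$, and letting $l\to\infty$ gives the same bound for $S$.

Define

$$T(\cdot|x):=(S(\cdot|x)-\zeta)^+,\qquad T_f(\cdot|x):=(Q_f^m(\cdot|x)-\zeta)^+.$$

These are kernels because the Borel $\sigma$-algebra is countably generated. We have shown that

$$Q_f^m\le\zeta+T_f,\qquad T_f\le T,\qquad T_fW\le\lambda W,\qquad TW\le D\lambda W.\tag{11}$$

Splittings with a contracting remainder are classical [6, 12]. The additional ingredient here is the common majorant $T$ and its bound.

*Step 3: summation.* By invariance, $\mu_f\le\zeta+\mu_fT_f$. Since $\mu_fT_f^j(W)\le\lambda^j\mu_f(W)\to0$, iteration gives $\mu_f\le\sum_{j\ge0}\zeta T_f^j$. By (11),

$$\bar\mu(W\mathbf 1_{E_k})\le\sum_{j\ge0}\min\big\{\lambda^j\zeta(W),\ \zeta T^j(W\mathbf 1_{E_k})\big\}.$$

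Multiply by $k^{-s}$ and sum over $k$. For each $j$, use the first bound when $k\le D^j$ and the second when $k>D^j$. As the $E_k$ are disjoint, the contribution of $j$ is at most

$$\lambda^j\zeta(W)\sum_{k\le D^j}k^{-s}+D^{-js}\,\zeta T^j(W)\lesssim(D^{1-s}\lambda)^j.$$

This is summable by (8). ∎

We next pass from stationary to arbitrary policies.

**Lemma 5.2.** *In the setting of Lemma 5.1, let $L_t:=t\,\ell(t)^s$ and $z_t:=W(x_t)/L_t$. Let $\chi(z):=\min\{z^\alpha,z^{\alpha'}\}$, where $0<\alpha<1<\alpha'$. Then $\sum_{t\ge1}E_x^\pi\chi(z_t)<\infty$ for all $\pi,x$. In particular, $z_t\to0$ a.s.*

*Proof.* For $2^{j-1}\le t<2^j$ we have $L_t\gtrsim\Lambda_j:=2^jj^s$. Since $\chi(z)\le z$, Lemma 4.1(b) bounds the sum over this block by a constant times

$$2^j\,\bar\mu\big(\chi(W/\Lambda_j)\big)+W(x)/\Lambda_j.$$

The second terms are summable. For the first terms, let $E_k:=\{2^{k-1}\le W<2^k\}$ and $y_{jk}:=2^k/\Lambda_j$. Their sum is at most

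$$2\sum_{k\ge1}\bar\mu(W\mathbf 1_{E_k})\sum_{j\ge1}j^{-s}\min\{y_{jk}^{\alpha-1},y_{jk}^{\alpha'-1}\}.$$

Because $y_{j+1,k}\le y_{jk}/2$, the minima have a sum over $j$ that is bounded uniformly in $k$. So the indices $j\ge k/2$ contribute $\lesssim k^{-s}$ to the inner sum. For $j<k/2$ we have $y_{jk}\ge2^{k/2}k^{-s}$, and these indices contribute at most $k(2^{k/2}k^{-s})^{\alpha-1}\lesssim k^{-s}$. Now apply Lemma 5.1. ∎

**Proof of Theorem 3.5.** All asymptotic statements below hold $P_x^\pi$-a.s.

First let $r<2$. Take $s=p+rq$, so that $v(L_t)$ and $b_t$ are comparable. For a measurable $g$ with $|g|\lesssim U$, put

$$g_t':=g\mathbf 1_{\{W\le L_t\}},\qquad g_t'':=g-g_t'.$$

By (7), for any fixed $\alpha'\in(1,2/r)$,

$$\big(g_t'(x_t)/b_t\big)^2\lesssim z_t^{\alpha'}\mathbf 1_{\{z_t\le1\}},\qquad |g_t''(x_t)|/b_t\lesssim z_t^{1/r}\mathbf 1_{\{z_t>1\}}.\tag{12}$$

The first bound has summable expectations by Lemma 5.2. The $L^2$ martingale convergence theorem and Kronecker's lemma give

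$$\sum_{t=1}^n[g_t'(x_t)-Qg_t'(x_{t-1},a_{t-1})]=o(b_n).$$

Since $z_t\to0$, we also have $g_t''(x_t)=0$ eventually. Hence

$$g(x_n)=o(b_n),\qquad N_n(g)=-\sum_{t=1}^nQg_t''(x_{t-1},a_{t-1})+o(b_n).\tag{13}$$

By Lemma 4.2 this applies to $g=h_*$. In view of (2), it remains to show that the sum in (13) is $o(b_n)$.

*Case $1<r<2$.* Lemma 5.2 with $\alpha=1/r$ and (12) give $\sum_tE_x^\pi|Qg_t''(x_{t-1},a_{t-1})|/b_t<\infty$. Kronecker's lemma completes this case.

*Case $r=1$.* We first show that every regular $c\le0$ with $|c|\lesssim U$ satisfies

$$\sum_{t<n}|c(x_t,a_t)|\le n|\rho_c|+o(b_n).\tag{14}$$

The $n$th term in (6) is bounded above both by $|\rho_c|$ and by a constant times $\gamma^nW$. Taking the geometric mean of these bounds gives $h_c^+\lesssim W^{1/2}$. Thus $N_n(h_c^+)$ has $L^2$-bounded increments, so it is $o(n)$ and hence $o(b_n)$.

By Lemma 4.2 and (13), we also have $N_n(-h_c^-)\ge o(b_n)$ and $h_c(x_n)=o(b_n)$. Substituting in (1) proves (14).

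Apply (14) to $c:=-Q(U\mathbf 1_{\{W>L\}})$. This cost is regular, and $|c|\lesssim U$ by Lemma 4.2. By invariance of the $\mu_f$, $|\rho_c|=\bar\mu(U\mathbf 1_{\{W>L\}})$. Since $L_t\ge L$ eventually and $b_n\ge n$,

$$\limsup_n\frac1{b_n}\sum_{t=1}^n|Qg_t''(x_{t-1},a_{t-1})|\le\sup\frac{|g|}{U}\cdot\bar\mu(U\mathbf 1_{\{W>L\}}).$$

The right side tends to $0$ as $L\to\infty$, by Lemma 4.1(c).

*Case $r=2$.* Choose $q'\in[0,q]$ with $p+2q'>\kappa$, and with $q'<q$ if $q>0$. The function $U^2$ is the function "$U$" for the parameters $(1,p)$. So $Q(U^2)\lesssim U^2$, and (14) with parameters $(1,p,2q')$ and $c=-U^2$ gives

$$\sum_{t\le n}U^2(x_t)=O\big(n\,\ell(n)^{2q'}\big).$$

Write $N_n=N_n(h_*)$, and let $B_n$ be the sum of its quadratic variation and its predictable quadratic variation. As $h_*^2\lesssim U^2$, both $B_n$ and $h_*^2(x_n)$ are $O(n\,\ell(n)^{2q'})$.

For any square-integrable martingale starting at $0$ and any real $\theta$, the process $\exp(\theta N_n-\theta^2B_n/2)$ is a supermartingale [2, Lemma B.1]. Apply the maximal inequality at level $k^2$ with $\theta=\pm(2^{-k}\log k)^{1/2}$. By the Borel–Cantelli lemma, for all large $k$,

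$$|N_n|\le\tfrac52(2^k\log k)^{1/2}\quad\text{whenever }B_n\le2^k.$$

Therefore $R_n=O\big(\ell(n)^{q'}\sqrt{n\log\log n}\big)$, which proves the theorem. ∎

## 6 Proofs of Theorem 3.6 and Corollary 3.7

**The model.** Let $s=p+rq\le\kappa$. For $k\ge0$ put

$$\omega_k:=2\sqrt{\log\log(k+16)},\qquad w_k:=2^k(k+1)^s\ell(k)\,\omega_k\ge2.$$

Then

$$\sum_{k\ge1}\frac1{k\,\ell(k)\,\omega_k^2}=\infty,\qquad \frac{v(w_k)}{b_{2^{k+1}}}\gtrsim\omega_k^{1/r}\to\infty.\tag{15}$$

Let $\mathbf X:=\{0,1,2,\dots\}\times\{-1,0,1\}$, and call the first coordinate the *node*. Define

$$W(k,0):=1,\qquad W(k,\pm1):=w_k,\qquad C((k,i),a):=i\,v(w_k).$$

Condition $G(r,p)$ holds. Let $\nu_k$ give mass $1/(2w_k)$ to each of $(k,\pm1)$ and the remaining mass to $(k,0)$. Then $\nu_k(W)\le2$ and $\nu_k(C)=0$. The transition law is

$$Q(\cdot|(k,i),a):=(1-\gamma)\nu_0+\gamma P(\cdot|k,a),$$

where the actions and $P$ are as follows.

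- If $d<\infty$, the actions are $0,\dots,d-1$, and $P(\cdot|k,a):=\nu_{dk+a}$.
- If $d=\infty$, the action set is the one-point compactification $\{0,1,\dots,\infty\}$. For finite $a$ we set $P(\cdot|k,a):=\omega_a^{-1}\nu_a+(1-\omega_a^{-1})\nu_0$, and we set $P(\cdot|k,\infty):=\nu_0$.

Assumption 3.1 holds. In the second case, $P$ is continuous at $a=\infty$ in $W$-norm because $\omega_a\to\infty$.

Since $Q\ge(1-\gamma)\nu_0$, each $Q_f$ is $\nu_0$-irreducible and aperiodic, and $\mathbf X$ is petite. Together with $QW\le2$, this gives Assumption 3.2(a). Moreover,

$$Q_f^n(\cdot|x)-\mu_f=\gamma^n(\delta_x-\mu_f)P_f^n$$

and $P_fW\le2$, so (3) holds with $M=4$.

Finally, $QC\equiv0$. Hence $\rho_*=0$, $h_*=C$, $\Delta\equiv0$, and $E_x^\pi J_n^0=C(x)$ for all $\pi$ and $n\ge1$. This proves (a).

**The policy for $d<\infty$.** Let $k\ge1$ have $m$ digits in base $d$. Its prefixes $k_j:=\lfloor k/d^{m-j}\rfloor$ satisfy $0=k_0<k_1<\dots<k_m=k$. At times $2^k\le t<2^{k+1}$, the policy chooses the digit $k_{j+1}-dk_j$ if the node is $k_j$ with $j<m$. In all other cases it chooses $0$.

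Realize the process with three independent random variables for each time $t\ge1$:

- a coin that resets the node to $0$ with probability $1-\gamma$;
- a uniform variable $u_t$, which makes the second coordinate nonzero when $u_t\le1/w_{\text{node}}$;
- a fair sign for that coordinate.

For $2^k+m\le t<2^{k+1}$, let $G_t$ be the event that there is a reset at time $t-m$, there is none at times $t-m+1,\dots,t$, and $u_t\le1/w_k$. On $G_t$ we have $x_t=(k,\pm1)$.

Since $m\le1+\log_dk$, we have $\gamma^m\ge\gamma k^{\kappa-1}$. The probabilities of the $G_t$ in the $k$th block therefore add up to

$$\frac{(2^k-m)(1-\gamma)\gamma^m}{w_k}\gtrsim\frac{k^{\kappa-1-s}}{\ell(k)\omega_k}\ge\frac1{k\,\ell(k)\,\omega_k}.$$

Two distinct events $G_t$ are disjoint if their time windows overlap, and are independent otherwise.

**The policy for $d=\infty$.** Use action $k$ at times $2^k\le t<2^{k+1}$, and action $0$ at time $0$. For $2^k<t<2^{k+1}$, let $G_t:=\{x_t=(k,\pm1)\}$. These events are independent and have probability $\gamma/(\omega_kw_k)$. Since $s\le1$, the $k$th block contributes $\gtrsim1/(k\,\ell(k)\,\omega_k^2)$.

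**Proof of Theorem 3.6(b).** In both cases $\sum_tP(G_t)=\infty$ by (15), and distinct events have nonpositive covariance. The number of events occurring up to time $n$ thus has variance at most its mean. By Chebyshev's inequality, infinitely many $G_t$ occur a.s.

On $G_t$ we have $|J_{t+1}^0-J_t^0|=v(w_k)$. So (15) gives $\limsup_n|J_n^0|/b_n=\infty$ a.s.

Condition on all the variables except the signs, which affect neither the nodes nor the actions. The events $\{\limsup J_n^0/b_n=\infty\}$ and $\{\liminf J_n^0/b_n=-\infty\}$ are tail events of the signs. They have equal probability by symmetry, and their union has probability one. By Kolmogorov's zero-one law, both have probability one. ∎

**Proof of Corollary 3.7.** The equivalences follow from Theorems 3.5 and 3.6, because $J_n^0\ge n\rho_*+R_n$ and because $\kappa<0$ exactly when $d\gamma<1$.

Suppose that only $C^-$ satisfies $G(1,p)$, with $p>\kappa$. For $L>0$, Theorem 3.5 applies to the regular cost $C\wedge L$, so $\liminf J_n^0/n\ge\rho_{C\wedge L}$ a.s. If $|C|\le r_1W$, then

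$$\rho_{C\wedge L}\ge\rho_*-\bar\mu\big((r_1W-L)^+\big).$$

Let $L\to\infty$ and use Lemma 4.1(c). ∎

## 7 Proof of Theorem 3.9

Write $Y_n:=J_n^0-n\rho_*$ and $\psi(n):=\sqrt{2n\log\log n}$.

For a $W$-geometrically ergodic chain and a function whose square is $O(W)$, the law of the iterated logarithm holds with the asymptotic variance [15, Theorem 17.0.1]. This gives the equality for $f_*$.

By Lemma 4.2, $h_*^2\lesssim W$. Hence $E_x^\pi R_n^2\lesssim nW(x)$, and $R_n/\psi(n)\to0$ in probability. Since $Y_n\ge R_n$, passing to a subsequence settles the case $\sigma_*=0$. Otherwise, fix $0<\sigma<\sigma_*$ and $0<\varepsilon<1$.

*Step 1: a bounded auxiliary cost.* Let $h^L:=(-L)\vee(h_*\wedge L)$, and let $\Phi_L(x,a)$ be its variance under $Q(\cdot|x,a)$. Expressing covariances through two independent copies shows that

$$\Phi_L\uparrow\Phi,\qquad\mathrm{Cov}_{Q(\cdot|x,a)}(h_*,h^L)\ge\Phi_L(x,a).\tag{16}$$

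The cost $c_L:=\Phi_L+L(\Delta\wedge1)$ is bounded and regular. By (5), the functions

$$\big[\sigma_*^2+V^*(x)-QV^*(x,a)-c_L(x,a)\big]^+$$

decrease to $0$ as $L\to\infty$. They are upper semicontinuous in $a$. By Dini's theorem, their maxima $\delta_L(x)$ over $A(x)$ also decrease to $0$, and $\delta_L\in B_W$.

Integration against the $\mu_f$ gives $\rho_{c_L}\ge\sigma_*^2-\bar\mu(\delta_L)$. By Lemma 4.1(c), we can fix $L$ so that $c:=c_L$ has $\rho_c>\sigma^2$. By Lemma 4.2, $h_c^2\lesssim W$.

*Step 2: a lower bound on one block.* We claim that, for all large $n$, all $\pi$, and all $x$ with $W(x)\le n$,

$$P_x^\pi(A_n)\ge\frac1{\log n},\qquad A_n:=\Big\{Y_n\ge(1-\varepsilon)\frac{\sigma^2}{\sigma_*}\psi(n)\Big\}.\tag{17}$$

All estimates in this step are uniform in such $\pi$ and $x$. We use a standard change of measure. Put

$$\theta:=\frac{\psi(n)}{\sigma_*n},\qquad\theta_t:=\theta\,\mathbf 1\Big\{\sum_{i<t}\Phi_L(x_i,a_i)<\sigma^2n\Big\}.$$

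For large $n$, let $\tilde P$ be the probability measure whose density with respect to $P_x^\pi$ is

$$Z:=\prod_{t<n}\Big(1+\theta_t\big[h^L(x_{t+1})-Qh^L(x_t,a_t)\big]\Big).$$

Each transition is multiplied by a density of at most $1+2L\theta$. As $\theta\to0$, the drift inequality of Lemma 4.1(a) persists with a slightly larger $\beta<1$. Hence $\tilde E\sum_{t\le n}W(x_t)=O(n)$.

Let $\mathrm{Cov}_t$ denote covariance under $Q(\cdot|x_t,a_t)$. For $u\in\{h_*,h_c\}$, compensating $N_n(u)$ under $\tilde P$ gives

$$u(x_0)-u(x_n)+N_n(u)=\sum_{t<n}\theta_t\,\mathrm{Cov}_t(u,h^L)+\mathcal E_u,\qquad\tilde E\,\mathcal E_u^2=O(n).\tag{18}$$

For $u=h_c$, the sum in (18) has $L^1(\tilde P)$-norm $O(\theta n)=o(n)$. By (1), the event $\{\sum_{t<n}c(x_t,a_t)\ge\sigma^2n\}$ therefore has $\tilde P$-probability tending to $1$. On this event,

$$\sum_{t<n}\big[\Delta(x_t,a_t)+\theta_t\Phi_L(x_t,a_t)\big]\ge\theta\sigma^2n.$$

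Indeed, if some $\theta_t$ vanishes, this follows from the definition of $\theta_t$. If none vanishes, it follows from $\Delta+\theta\Phi_L\ge\theta c$, which holds once $\theta L\le1$.

Now use (2), (16) and (18) with $u=h_*$. Since $\theta\sqrt n\to\infty$, we obtain $\tilde P(A_n)\to1$.

As $y\to0$, we have $(1+y)\log(1+y)=y+(\frac12+o(1))y^2$. Since $\Phi_L\le L^2$,

$$\tilde E\log Z\le\big(\tfrac12+o(1)\big)\theta^2(\sigma^2n+L^2)=\big(\sigma^2/\sigma_*^2+o(1)\big)\log\log n.$$

The entropy inequality $\tilde P(A_n)\log(1/P_x^\pi(A_n))\le\tilde E\log Z+\log2$ now proves (17).

*Step 3: infinitely many blocks.* Fix $\pi$, $x$ and an integer $K\ge2$, and put $n_k:=K^k$. The events

$$H_k:=\{W(x_{n_k})\le n_k,\ Y_{n_k}\ge-\varepsilon\psi(n_k)\}$$

have probability tending to $1$. Hence $(\log N)^{-1}\sum_{k\le N}\mathbf 1_{H_k}/k\to1$ in $L^1$, and so $\sum_k\mathbf 1_{H_k}/k=\infty$ a.s.

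Given the history up to $x_{n_k}$, the continuation of $\pi$ is again a policy. By (17), for large $k$ the event

$$H_k\cap\Big\{Y_{n_{k+1}}-Y_{n_k}\ge(1-\varepsilon)\frac{\sigma^2}{\sigma_*}\psi(n_{k+1}-n_k)\Big\}$$

has conditional probability $\gtrsim\mathbf 1_{H_k}/k$. By Lévy's conditional Borel–Cantelli lemma, these events occur infinitely often. Thus

$$\limsup_n\frac{Y_n}{\psi(n)}\ge(1-\varepsilon)\frac{\sigma^2}{\sigma_*}\sqrt{1-1/K}-\varepsilon\quad\text{a.s.}$$

Let $K\to\infty$, $\varepsilon\downarrow0$ and $\sigma\uparrow\sigma_*$ along sequences. ∎

## 8 Additional comments

**Remark 8.1.** By Corollary 3.7(a), Assumptions 3.1 and 3.2 imply (4) whenever $C$ is bounded below. The threshold still matters for such costs. If $G(1,p)$ holds with $p>\kappa$, Theorem 3.5 shows that every policy using only actions with $\Delta=0$ is SPAC-optimal, whether or not it is stationary.

This fails for $0\le p\le\kappa$, even with $C\ge0$. In §6 take $r=1$ and $q=0$, and replace the cost by

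$$C(k,\pm1):=v(w_k),\qquad C(k,0):=\frac{w_k-v(w_k)}{w_k-1}\in[0,2].$$

Then $G(1,p)$ holds and $QC\equiv1$, so $\rho_*=1$ and $\Delta\equiv0$. Every policy is EAC-optimal, yet by (15) the Markov policy of §6 has $J^0=+\infty$ a.s.

**Remark 8.2.** The equivalences in Corollary 3.7 concern the class $\mathcal M(d,\gamma)$, and an individual model may satisfy (4) under a weaker growth condition. They are exact for powers of the logarithm, including the critical power $p=\kappa$. We have not determined which further iterated-logarithm factors would restore (4) at that power.
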